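\documentclass[reqno]{amsart}
\usepackage{hyperref}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bO}{\overline{\mathcal{O}}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Uad}{\mathcal{U}_{ad}}
\newcommand{\bP}{\mathbb{P}}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}
\newcommand{\pf}{\textbf{Proof. }}
\newcommand{\epf}{\hfill$\blacksquare$\bigskip}

\begin{document}

\title[A geometric control condition for second grade fluids]
{A geometric control condition for second grade fluids, and optimal controls that bring the fluid to rest}
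\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a second grade fluid in a smooth bounded domain of dimension two or three, with a Navier slip boundary condition, driven by a force acting in a region $\omega$. We prove that the system is locally exactly controllable along a given $H^3$ solution, by forces supported in a compact subset of $\omega$, if and only if every fluid particle of that solution passes through $\omega$. There is no restriction on the viscosity, the time horizon or the size of the solution. The proof rests on a unique continuation theorem along streaklines. We then study the quadratic tracking problem in a simply connected planar domain, under the constraint that the fluid be at rest at the final time. When $\omega$ meets the wall and the bound on the controls is large enough, the optimal cost for generic vanishing data is asymptotically enclosed between the values of two flushing problems. These values agree outside a countable subset of any strictly increasing family of constraints. In symmetric configurations, for an open dense set of small symmetric data, the optimal control is not unique, whatever the cost coefficient.
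\end{abstract}

\maketitle

\section{Introduction}

Steering a flow to a prescribed state, and doing so at the least cost, are two basic tasks of control theory in fluid mechanics. In applications the force can usually be exerted only on a small part of the fluid, and many materials of interest, such as polymer solutions, are not Newtonian.

This article concerns second grade fluids, the simplest viscoelastic fluids of differential type; see \cite{DF} for the physical background. Their equations were solved under the no-slip condition in \cite{CO} and under the Navier slip condition in \cite{BR}. The natural phase space is $H^3$, and solutions are global in dimension two. In contrast with the Navier-Stokes equations, the viscosity has no smoothing effect.

The optimal control of these fluids was studied by Arada and Cipriano \cite{AC}, who obtained optimal solutions of the velocity tracking problem and first-order conditions. Almeida, Chemetov and Cipriano \cite{ACC} showed that the optimal control is unique, and satisfies a second-order sufficient condition, once the cost coefficient exceeds a threshold determined by the data. Similar uniqueness results hold for third grade fluids \cite{TC} and for optimal mixing \cite{Ki}. In these works the target is approached but need not be reached. It is natural to ask when a localized force can reach it, and whether uniqueness survives when it has to.

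For Newtonian fluids the first question is well understood. The Navier-Stokes equations are locally exactly controllable to trajectories from any open set \cite{FGIP}. Global results come from the return method, used by Coron \cite{Co} and Glass \cite{Gl} for the Euler equations, and extended to viscous flows in \cite{CMS} and \cite{LLWZ}. For second grade fluids, the only controllability result known to us is that of Ngo and Raugel \cite{NR}. It is approximate, is set on the two-dimensional torus, and uses Fourier modes, which act on the whole fluid.

The linearization at rest is pseudo-parabolic. Chaves-Silva and Souza \cite{CS} proved that its scalar model is not null controllable from a fixed region, but is so from a region that sweeps the domain in a suitable way. Their geometric hypotheses, like those of \cite{CRZ}, go beyond the requirement that every point be covered. A sharp covering condition is known for the linear heat equation with analytic memory \cite{WZZ}.

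Here we characterize the trajectories along which the nonlinear system is locally exactly controllable. Let the control region $\omega$ be relatively open in the closure of a smooth bounded domain of dimension two or three. Our main result, Theorem \ref{main}, reads as follows.
\begin{quote}
\emph{The system is locally exactly controllable in $H^3$ along a solution, by forces supported in a compact subset of $\omega$, if and only if every fluid particle of this solution passes through $\omega$.}
\end{quote}
This is the analogue of the geometric control condition of Bardos, Lebeau and Rauch \cite{BLR}, with particle paths in place of rays. It applies to every $H^3$ solution, every viscosity and every time horizon. Small-time global exact controllability, when $\omega$ meets each component of the wall, is a corollary (Theorem \ref{global}).

The return method works near a specially built fast flow, for which the nonlocal terms are small. Along a general flow these terms are compact but not small, and they could leave finitely many directions uncontrolled. We exclude this by a local unique continuation theorem (Theorem \ref{UC}): an adjoint state that vanishes near a point at all times vanishes on the streaklines through that point. Nothing is assumed about the shape of these curves, and the flow need only be $C^1$.

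This generality is what optimal control requires, since a nearly optimal flow cannot be chosen at will. We add the constraint $y(T)=0$ to the planar problem of \cite{ACC}, with a control region that meets the wall and a sufficiently large bound on the controls. As the initial velocity tends to zero within a residual set, the optimal controls accumulate at forces that take the fluid from rest to rest and carry every particle to $\overline\omega$. Apart from countably many exceptions in a strictly increasing family of constraints, the optimal cost converges to the least cost of such a motion (Theorem \ref{cost}). In this sense the return method is the optimal strategy. In symmetric configurations every such motion breaks the symmetry. The optimal control is then not unique for an open dense set of small symmetric data, however large the cost coefficient is (Theorem \ref{nonunique}).

Several tools are borrowed. The reduction to unique continuation by compactness is that of \cite{BLR}. Coupling a Carleman estimate with an ordinary differential equation through a moving weight goes back to \cite{CRZ}, \cite{CS}. The use of several weights, each hiding the critical points of the others, appears in \cite{Bu}, and Carleman estimates were applied to the Stokes system in \cite{FL}. Flushing flows, and the cancellation of a transported quantity by a partition of unity, belong to the return method; our versions are close to \cite[Sections 2.2 and 3.2]{LLWZ}. Non-uniqueness for suitably chosen targets is known for abstract tracking problems \cite{CH}, whereas here the target may be zero.

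Section 2 fixes the setting. Section 3 proves the unique continuation theorem, and Section 4 the controllability criterion. Section 5 treats the optimal control problem.

\section{Setting of the problem and preliminary results}

Let $\cO\subset\mathbb{R}^d$, $d\in\{2,3\}$, be a bounded connected open set with $C^\infty$ boundary $\Gamma$ and outer normal $n$. Fix $\alpha>0$, $\nu\geq0$, and set $Q=(0,T)\times\cO$. The state equations are
\begin{equation}\label{state}
\left\{
\begin{array}{ll}
\partial_t\upsilon(y)-\nu\Delta y+\curl\upsilon(y)\times y+\nabla\pi=u,\quad \dv y=0 & \text{in } Q,\\[1mm]
y\cdot n=0,\quad (Dy\,n)_{\tan}=0 & \text{on } (0,T)\times\Gamma,
\end{array}
\right.
\end{equation}
where $\upsilon(y)=y-\alpha\Delta y$, $(\nabla y)_{ij}=\partial_jy_i$, and $Dy$ is the symmetric part of $\nabla y$. For $d=2$, velocities are regarded as horizontal vectors of $\mathbb{R}^3$ and their curls as vertical ones. We always write
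\[
\kappa=\nu/\alpha,\qquad\text{so that}\qquad \nu\Delta y=\kappa y-\kappa\upsilon(y).
\]

We denote by $\|\cdot\|_k$ the norm of $L^k=L^k(\cO)$ and by $(\cdot,\cdot)$ the scalar product of $L^2$. Let $H$ be the space of divergence-free $L^2$ fields tangent to $\Gamma$, and $\bP$ the orthogonal projector onto $H$. A \emph{gradient} is an element of $H^\perp=\nabla H^1$, and $f\equiv g$ means that $f-g$ is a gradient. We also use the spaces
\begin{align*}
W^k&=\{w\in H\cap H^k:\ (Dw\,n)_{\tan}=0\text{ on }\Gamma\},\quad k\geq2,\\
\cM&=\{g\in L^2:\ \curl g\in L^2\},\\
\cX_j&=C([0,T];H\cap C^j(\bO)),\quad j=0,1,
\end{align*}
with their natural norms. The embeddings $H^2\subset C(\bO)$ and $H^3\subset C^1(\bO)$ are compact.

For $g\in H^k$, $k\geq0$, there is a unique $Gg\in W^{k+2}$ with $\upsilon(Gg)\equiv g$, and $G:H^k\to W^{k+2}$ is bounded \cite{BV}, \cite{ADN}. The operator $G$ is symmetric on $L^2$, and satisfies $G=G\bP$ and $G\upsilon(w)=w$ for $w\in W^2$. Moreover $\bP:\cM\to H^1$ is bounded \cite[Appendix I]{Te}. Hence
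\begin{equation}\label{G}
G:\cM\to W^3\ \text{ is bounded},\qquad G:L^2\to C(\bO)\ \text{ is compact}.
\end{equation}
By duality, $G$ extends to a bounded operator from $L^1$ to $L^2$.

For $w\in\cX_1$, let $\eta_{t,s}(x)$ be the position at time $t$ of the particle which is at $x$ at time $s$, and put $\eta_t=\eta_{t,0}$. These maps are volume-preserving $C^1$ diffeomorphisms of $\bO$. They preserve $\cO$ and each component of $\Gamma$. We define
\begin{gather*}
\cL_wg=(w\cdot\nabla)g+(\nabla w)^Tg=\curl g\times w+\nabla(w\cdot g),\\
U(t)g=U_{w,\kappa}(t)g=e^{\kappa t}(\nabla\eta_t)^T\,g\circ\eta_t .
\end{gather*}

\begin{lemma}\label{transport}
\emph{(i)} The operator $U(t)$ is an isomorphism of $L^2$ and of $\cM$, maps the gradients onto themselves, and satisfies
\begin{equation}\label{curlU}
\curl U(t)g=e^{\kappa t}(\nabla\eta_t)^{-1}(\curl g)\circ\eta_t .
\end{equation}
On both spaces, $U(t)$ and $U(t)^{-1}$ are strongly continuous in $(t,w,\kappa)$, and uniformly bounded when $(w,\kappa)$ is bounded in $\cX_1\times[0,\infty)$. The same holds on $L^2$ for their adjoints.

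\emph{(ii)} If $w\in C([0,T];W^3)$, then $U(t)^{\pm1}$ are strongly continuous in $t$ on $H^1$, with bounds depending only on $\cO$, $T$, $\kappa$ and $\sup_t\|w\|_{H^3}$.

\emph{(iii)} Let $r\in C([0,T];L^2)$ and $g\in L^2(Q)$. Then $\partial_tr+\cL_wr+\kappa r=g$ in the sense of distributions if and only if $U(t)r(t)=r(0)+\int_0^tUg\,ds$ for all $t$.
\end{lemma}

\pf Up to the factor $e^{\kappa t}$, $U(t)$ is the pull-back of one-forms, which commutes with the exterior derivative. The maps $\eta_t^{\pm1}$ depend continuously on $(t,w)$ in $C^1(\bO)$, and composition with uniformly convergent volume-preserving maps converges strongly in $L^2$. This gives (i).

In case (ii), $t\mapsto\eta_t$ is continuous and bounded in $H^3$ by \cite[Appendix]{BB} and Gronwall's lemma, and $H^2$ is an algebra of multipliers of $H^1$.

For (iii), the $C^1$ change of variables $x=\eta_t(a)$ in the weak formulation turns the equation into
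\[
\partial_t(r\circ\eta_t)=\big(g-(\nabla w)^Tr-\kappa r\big)\circ\eta_t .
\]
Since $\partial_t\nabla\eta_t=(\nabla w\circ\eta_t)\nabla\eta_t$, this is the same as $\partial_t(Ur)=Ug$. \epf

Given $u\in L^2(0,T;H^1)$, a \emph{solution} of \eqref{state} is a field $y\in L^\infty(0,T;W^3)$ such that
\begin{equation}\label{sol}
\partial_ty=G\big(u+\nu\Delta y-\curl\upsilon(y)\times y\big).
\end{equation}
This is the variational formulation used in \cite{ACC}. It bounds $\partial_ty$ in $L^2(0,T;H^2)$. Therefore solutions belong to $\cX_1$. Moreover, a family of solutions bounded in $L^\infty(0,T;W^3)$, with forces bounded in $L^2(0,T;H^1)$, is relatively compact in $\cX_1$. We shall use the equation in the form of Kelvin's circulation theorem.

\begin{lemma}\label{kelvin}
A field $y\in\cX_1\cap L^\infty(0,T;W^3)$ is a solution if and only if, with $U=U_{y,\kappa}$,
\begin{equation}\label{K}
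U(t)\upsilon(y(t))\equiv\upsilon(y(0))+\int_0^tU(\kappa y+u)\,ds,\qquad 0\leq t\leq T.
\end{equation}
A solution belongs to $C([0,T];W^3)$ and is determined by $y(0)$ and $u$.
\end{lemma}

\pf Applying $\upsilon$ to \eqref{sol} gives $\partial_t\upsilon(y)+\cL_y\upsilon(y)+\kappa\upsilon(y)\equiv\kappa y+u$, and \eqref{K} follows from Lemma \ref{transport}.

Conversely, assume \eqref{K} and denote its right-hand side by $U(t)m(t)$. Then $m\in C([0,T];\cM)$ and $m\equiv\upsilon(y)$, so $y=Gm\in C([0,T];W^3)$. By Lemma \ref{transport}, $m\in C([0,T];H^1)$ and $\partial_tm+\cL_ym+\kappa m=\kappa y+u$. Applying $G$ gives \eqref{sol}.

If $y'$ is another solution with the same data, then $z=y-y'$ satisfies
\[
z(t)=GU(t)^{-1}\int_0^tU\big(\kappa z-\curl\upsilon(y')\times z\big)\,ds .
\]
Hence $\|z(t)\|_\infty\leq C\int_0^t\|z\|_\infty\,ds$, and $z=0$. \epf

From now on, $\omega$ is a nonempty relatively open subset of $\bO$. It may contain a part of the wall.

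\begin{definition}
Let $\bar y$ be a solution on $[0,T]$, with force $\bar u\in L^2(0,T;H^1)$ and flow $\bar\eta$.

\emph{(a)} We say that $\bar y$ satisfies the geometric control condition if
\begin{equation}\label{GCC}
\text{for every } a\in\bO \text{ there is } t\in[0,T] \text{ such that } \bar\eta_t(a)\in\omega .
\end{equation}

\emph{(b)} We say that \eqref{state} is locally exactly controllable along $\bar y$ from $\omega$ if there is a compact set $K\subset\omega$ with the following property. For every $\varepsilon>0$, and all $y_0,y_1\in W^3$ sufficiently close in $H^3$ to $\bar y(0),\bar y(T)$, there are $h\in L^2(0,T;H^1)$ supported in $[0,T]\times K$ and a solution $y$ with force $\bar u+h$ such that
\[
y(0)=y_0,\qquad y(T)=y_1,\qquad \|h\|_{L^2(0,T;H^1)}+\sup_t\|y-\bar y\|_{H^3}\leq\varepsilon .
\]
\end{definition}

Since $\bO$ is compact, condition \eqref{GCC} persists under small perturbations in $\cX_1$.

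Let $\cR$ be the set of those $y_0\in W^3$ for which $\curl\upsilon(y_0)$ is essentially unbounded on every ball in $\cO$.

\begin{lemma}\label{rough}
The set $\cR$ is a dense $G_\delta$ subset of $W^3$. If a solution satisfies $y(0)\in\cR$ and $y(T)=0$, and its force vanishes outside $[0,T]\times K$ with $K$ closed, then every particle meets $K$.
\end{lemma}

\pf For a ball $B\subset\cO$ and $k\in\mathbb{N}$, the set where $\|\curl\upsilon(y_0)\|_{L^\infty(B)}\leq k$ is closed in $W^3$. Take $x_0\in B$ and a nonzero divergence-free $w\in C_c^\infty(\mathbb{R}^d)$. The fields $w_\varepsilon=\varepsilon^{5/2}w((\cdot-x_0)/\varepsilon)$ tend to zero in $H^3$, while $\|\curl\upsilon(w_\varepsilon)\|_{L^\infty(B)}\to\infty$. So the closed set has empty interior, and Baire's theorem applies.

If some particle avoids $K$ on $[0,T]$, so do all the particles of some ball $B\subset\cO$. Then $Uu=0$ on $B$, and \eqref{K} gives $\curl\upsilon(y(0))=-\kappa\int_0^T\curl(Uy)\,dt$ on $B$. By \eqref{curlU} this function is bounded, so $y(0)\notin\cR$. \epf

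\section{Unique continuation along streaklines}

We need one classical Carleman estimate. It is the estimate of Imanuvilov and Puel \cite{IP} in a ball, with a radial weight, after the dilation $x\mapsto\sqrt b\,x$. The boundary and observation terms of that estimate vanish for the functions considered here.

\begin{lemma}\label{carleman}
Let $\mathcal{A}=\{a_1\leq|x|\leq a_2\}$ with $a_1>0$, and let $0<b_1\leq b_2$. There are $\gamma,C,\tau_0>0$ such that, for $b\in[b_1,b_2]$, $\tau\geq\tau_0$ and $\varphi=e^{-\gamma b|x|^2}$,
\[
\tau^{3/2}\|e^{\tau\varphi}f\|_2+\tau^{1/2}\|e^{\tau\varphi}\nabla f\|_2\leq C\big(\|e^{\tau\varphi}f_0\|_2+\tau\|e^{\tau\varphi}f_1\|_2\big)
\]
whenever $f\in H^1(\mathbb{R}^d)$ and $f_0,f_1\in L^2(\mathbb{R}^d)$ are supported in $\mathcal{A}$ and $\Delta f=f_0+\dv f_1$.
\end{lemma}

The adjoint state $p$ will solve a transport equation whose source $\theta$ solves a Stokes system with a right-hand side linear in $p$. The next theorem treats this coupling. It uses no boundary condition on $p$ or $\theta$.

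\begin{theorem}\label{UC}
Let $\eta$ be the flow of a field $w\in\cX_1$, and let $\omega_0\subset\cO$ be open. Let $p\in C(\overline Q)$, $\theta\in C([0,T];H^2)$ and $F,c\in C([0,T];L^2)$ satisfy
\begin{equation}\label{ell}
\dv\theta=0,\qquad \curl\upsilon(\theta)=\curl F,\qquad |F|\leq c\,|p|\qquad\text{in }Q .
\end{equation}
Assume that $\theta=0$ in $[0,T]\times\omega_0$ and that, for some constant $C$,
\begin{equation}\label{ode}
|p(t,x)|\leq C\Big|\int_s^t|\theta(\sigma,\eta_{\sigma,t}(x))|\,d\sigma\Big|\qquad\text{whenever }\eta_{s,t}(x)\in\omega_0 .
\end{equation}
Then $p(t,\eta_{t,s}(x_0))=0$ for all $x_0\in\omega_0$ and $s,t\in[0,T]$.
\end{theorem}

\pf Taking $s=t$ in \eqref{ode} shows that $p$, and hence $F$, vanish in $[0,T]\times\omega_0$. Fix $x_0\in\omega_0$ and set $x_s(t)=\eta_{t,s}(x_0)$. The curve $s\mapsto x_s(t)$ is the streakline through $x_0$ at time $t$. Let $\ell$ be a Lipschitz constant of $w$ in $x$, and let $C_0=e^{\ell T}\sup|w|$. Then
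\[
x_t(t)=x_0,\qquad |x_s(t)-x_{s'}(t)|\leq C_0|s-s'| .
\]

\emph{Step 1. The weight.} Choose $\rho>0$ such that $B(x_0,\rho)\subset\omega_0$ and all the closed balls $\overline B(x_s(t),2\rho)$ lie in $\cO$. Put $R=T+1$ and $\Lambda=R/\rho^2$. Next choose $\varepsilon\in(0,1)$ such that $T/\varepsilon$ is an integer and
\begin{equation}\label{mesh}
(2+C_0)\varepsilon<\rho,\qquad \Lambda e^{2\ell T}(2+C_0)^2\varepsilon^2\leq\varepsilon/2 .
\end{equation}
For $s$ in the grid $\Sigma=\{0,\varepsilon,2\varepsilon,\dots,T\}$, define
\[
\psi_s(t,x)=|t-s|+\Lambda e^{2\ell|t-s|}|x-x_s(t)|^2,\qquad \psi=\min_{s\in\Sigma}\psi_s .
\]
By \eqref{mesh}, $\psi(t,x_s(t))<R$ for all $s,t\in[0,T]$. It is therefore enough to prove that $p=0$ where $\psi<R$.

The functions $\psi_s$ have two properties. First, for $\sigma$ between $s$ and $t$ we have $|\eta_{\sigma,t}(x)-x_s(\sigma)|\leq e^{\ell|t-\sigma|}|x-x_s(t)|$, and so
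\begin{equation}\label{mono}
\psi_s(\sigma,\eta_{\sigma,t}(x))\leq\psi_s(t,x)-|t-\sigma| .
\end{equation}
Secondly, the critical point of $\psi_s(t,\cdot)$ is either observed or hidden by a neighbouring function. More precisely, the ball $B_{s,t}=B(x_s(t),2\varepsilon)$ satisfies
\begin{equation}\label{hide}
\begin{cases}
B_{s,t}\subset\omega_0 & \text{if } |t-s|<\varepsilon,\\
\psi(t,\cdot)\leq|t-s|-\varepsilon/2\ \text{ on } B_{s,t} & \text{if } |t-s|\geq\varepsilon .
\end{cases}
\end{equation}
The first case follows from $|x_s(t)-x_0|\leq C_0\varepsilon$. In the second case, let $s'\in\Sigma$ be the neighbour of $s$ on the side of $t$. Then $|t-s'|=|t-s|-\varepsilon$ and $|x-x_{s'}(t)|\leq(2+C_0)\varepsilon$ on $B_{s,t}$, so \eqref{mesh} gives the bound for $\psi_{s'}$.

Take $\gamma$ from Lemma \ref{carleman}, for $\mathcal{A}=\{\varepsilon/2\leq|x|\leq2\rho\}$ and $b\in[\Lambda,\Lambda e^{2\ell T}]$. Set $\varphi_s=e^{-\gamma\psi_s}$, $\varphi=e^{-\gamma\psi}=\max_s\varphi_s$, and
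\[
P_\tau=\sup_{\overline Q}e^{\tau\varphi}|p|,\qquad \Theta_\tau=\sup_{\overline Q}e^{\tau\varphi}|\theta|,\qquad E_\tau=\exp(\tau e^{-\gamma R}).
\]
Below, $\tau$ is large and the constants do not depend on $\tau$, $s$ or $t$. Where $\psi\geq R$, we have $e^{\tau\varphi}(|p|+|\theta|)\leq CE_\tau$.

\emph{Step 2. The transport estimate.} Suppose that $\psi(t,x)=\psi_s(t,x)<R$. By \eqref{mono} with $\sigma=s$, the point $\eta_{s,t}(x)$ lies in $B(x_0,\rho)$, so \eqref{ode} applies. For $\sigma$ between $s$ and $t$, \eqref{mono} also gives
\[
\varphi(\sigma,\eta_{\sigma,t}(x))\geq\varphi(t,x)+\gamma e^{-\gamma R}|t-\sigma| .
\]
Inserting this in \eqref{ode} and integrating the exponential, we obtain
\begin{equation}\label{est1}
P_\tau\leq C\big(\tau^{-1}\Theta_\tau+E_\tau\big).
\end{equation}

\emph{Step 3. The elliptic estimate.} Fix $t\in[0,T]$ and $s\in\Sigma$, and write $\mathsf{w}=e^{\tau\varphi_s(t,\cdot)}$. Let $\chi$ be the translate by $x_s(t)$ of a fixed smooth cut-off function, supported in $\mathcal{A}$ and equal to $1$ on $\{\varepsilon\leq|x|\leq\rho\}$. Put
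\[
\mathcal{E}=\big\|\mathsf{w}\,(|\theta|+|\nabla\theta|+|\nabla^2\theta|+|F|)\big\|_{L^2(\supp\nabla\chi)},\qquad \mathcal{N}=\|\mathsf{w}\chi F\|_2+\mathcal{E}.
\]
Lemma \ref{carleman} applies to the weight $\mathsf{w}$, with $\tau e^{-\gamma|t-s|}$ in place of $\tau$.

The field $\zeta=\curl\theta$ solves $\alpha\Delta\zeta=\zeta-\curl F$. Hence
\[
\alpha\Delta(\chi\zeta)=\chi\zeta-\curl(\chi F)+\nabla\chi\times F+\alpha[\Delta,\chi]\zeta .
\]
We apply the lemma and absorb the term $\chi\zeta$. This gives $\|\mathsf{w}\nabla(\chi\zeta)\|_2\leq C\tau^{1/2}\mathcal{N}$. Since $\Delta\theta=-\curl\zeta$, it follows that $\|\mathsf{w}\Delta(\chi\theta)\|_2\leq C\tau^{1/2}\mathcal{N}$. A second application of the lemma yields
\[
\tau\|\mathsf{w}\chi\theta\|_2+\|\mathsf{w}\nabla(\chi\theta)\|_2\leq C\mathcal{N}.
\]
Thus $f=\mathsf{w}\chi\theta$ satisfies $\|f\|_2\leq C\tau^{-1}\mathcal{N}$ and $\|\Delta f\|_2\leq C\tau\mathcal{N}$. As $d\leq3$, Agmon's inequality gives
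\begin{equation}\label{agmon}
\|\mathsf{w}\chi\theta\|_\infty\leq C\|f\|_2^{1-d/4}\|\Delta f\|_2^{d/4}\leq C\tau^{1/2}\mathcal{N}.
\end{equation}

We now bound $\mathcal{N}$. Since $\varphi_s\leq\varphi$, we have $\|\mathsf{w}\chi F\|_2\leq\|c(t)\|_2P_\tau$. On the outer part of $\supp\nabla\chi$ we have $\psi_s\geq R$, so this part contributes at most $CE_\tau$ to $\mathcal{E}$.

The inner part lies in $\overline B(x_s(t),\varepsilon)$. By \eqref{hide} it contributes nothing if $|t-s|<\varepsilon$. Otherwise, again by \eqref{hide},
\[
\sup_x\varphi_s(t,x)\leq\inf_{B_{s,t}}\varphi(t,\cdot)-c_1,\qquad c_1=e^{-\gamma T}(e^{\gamma\varepsilon/2}-1)>0 .
\]
Interior regularity for the fourth-order elliptic equation $\Delta\upsilon(\theta)=-\curl\curl F$ gives
\[
\|\theta\|_{H^2(B(x_s(t),\varepsilon))}\leq C\big(\|\theta\|_{L^2(B_{s,t})}+\|F\|_{L^2(B_{s,t})}\big).
\]
Hence the inner part contributes at most $Ce^{-c_1\tau}(\Theta_\tau+P_\tau)$.

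Finally, suppose that $\psi(t,x)=\psi_s(t,x)<R$, so that $|x-x_s(t)|<\rho$. If $|x-x_s(t)|\geq\varepsilon$, then $\chi(x)=1$ and \eqref{agmon} bounds $e^{\tau\varphi}|\theta|$ at $(t,x)$. If $|x-x_s(t)|<\varepsilon$, the second case of \eqref{hide} is impossible because $\psi_s\geq|t-s|$. Then $x\in\omega_0$ and $\theta(t,x)=0$. Altogether,
\begin{equation}\label{est2}
\Theta_\tau\leq C\tau^{1/2}\big(P_\tau+e^{-c_1\tau}\Theta_\tau+E_\tau\big).
\end{equation}

\emph{Step 4. Conclusion.} For large $\tau$, \eqref{est1} and \eqref{est2} give $P_\tau\leq C\tau^{-1/2}P_\tau+CE_\tau$, and hence $P_\tau\leq CE_\tau$. Letting $\tau\to\infty$, we find that $p=0$ where $\varphi>e^{-\gamma R}$, that is, where $\psi<R$. \epf

\section{Local exact controllability along a trajectory}

This section is devoted to the main result.

\begin{theorem}\label{main}
Let $d\in\{2,3\}$, $\alpha>0$, $\bar\nu\geq0$ and $T>0$. Let $\bar y$ be any solution of \eqref{state} on $[0,T]$, with viscosity $\bar\nu$ and force $\bar u\in L^2(0,T;H^1)$. Then the system is locally exactly controllable along $\bar y$ from $\omega$ if and only if $\bar y$ satisfies \eqref{GCC}.

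Under \eqref{GCC} the following more precise statement holds. There is a compact set $K\subset\omega$ such that, whenever $y_0,y_1\in W^3$, $\nu\geq0$ and
\[
\delta=\|y_0-\bar y(0)\|_{H^3}+\|y_1-\bar y(T)\|_{H^3}+|\nu-\bar\nu|
\]
is small enough, there are $h\in C([0,T];H^1)$ supported in $[0,T]\times K$ and a solution $y$, with viscosity $\nu$ and force $\bar u+h$, which joins $y_0$ to $y_1$. Moreover, $\sup_t(\|h\|_{H^1}+\|y-\bar y\|_{H^3})\to0$ as $\delta\to0$.
\end{theorem}

For example, the rigid rotation $\bar y=\Omega x^\perp$, $\Omega>0$, is an unforced solution in the unit disk. Let $\omega$ consist of the points of the closed disk at distance less than $\rho<1$ from a fixed radius. Then local exact controllability along $\bar y$ holds exactly when $\Omega T>2\pi-2\arcsin\rho$, for all $\alpha$ and $\bar\nu$.

\subsection{The linear problem}

Assume \eqref{GCC}. By compactness, $\bO$ is covered by finitely many relatively open sets $B_j$ such that $\bar\eta_t(\overline{B_j})\subset\omega$ for all $t$ in some open interval $I_j\subset(0,T)$. Let $(\chi_j)$ be a smooth partition of unity subordinate to this covering, and let $b_j\in C_c^\infty(I_j)$ have integral $1$. Set
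\[
b(t,a)=\sum_jb_j(t)\chi_j(a),\qquad \beta(t,a)=\int_0^tb(s,a)\,ds .
\]
Then $\beta(T,\cdot)=1$, and $\bar\eta_t(a)\in\omega$ for $(t,a)\in\supp b$.

Write $\bar\kappa=\bar\nu/\alpha$ and $\bar q=\curl\upsilon(\bar y)\in C([0,T];L^2)$. We introduce the bounded operators $M:\cX_0\to L^2(Q)$ and $\cS_{w,\kappa}:L^2(Q)\to C([0,T];W^2)$ given by
\begin{gather*}
Mz=\bar\kappa z-\bar q\times z,\\
(\cS_{w,\kappa}F)(t)=GU(t)^{-1}\Big[\int_0^tUF\,ds-\beta(t)\,\bP\int_0^TUF\,ds\Big],\qquad U=U_{w,\kappa}.
\end{gather*}
Thus $\cS_{w,\kappa}F$ is the velocity produced by the source $F$ when its total effect on each particle is cancelled during the passage of that particle through $\omega$. We abbreviate $\cS=\cS_{\bar y,\bar\kappa}$.

\begin{lemma}\label{compact}
The operator $\cS_{w,\kappa}:L^2(Q)\to\cX_0$ is compact, and depends continuously on $(w,\kappa)\in\cX_1\times[0,\infty)$ in the operator norm.
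\end{lemma}

\pf Let $F_k\rightharpoonup F$ in $L^2(Q)$ and $(t_k,w_k,\kappa_k)\to(t,w,\kappa)$. The adjoints of $U^{\pm1}$ are strongly continuous, so the fields to which $G$ is applied in the definition of $(\cS_{w_k,\kappa_k}F_k)(t_k)$ converge weakly in $L^2$. By \eqref{G}, $(\cS_{w_k,\kappa_k}F_k)(t_k)\to(\cS_{w,\kappa}F)(t)$ uniformly on $\bO$. Hence $\cS_{w_k,\kappa_k}F_k\to\cS_{w,\kappa}F$ in $\cX_0$. Both assertions follow from the weak compactness of the unit ball of $L^2(Q)$. \epf

\begin{lemma}\label{onto}
There is a finite-dimensional space $E\subset C_c^\infty((0,T)\times(\omega\cap\cO))$ of vector fields such that the map $(z,g)\mapsto z-\cS(Mz+g)$ is onto from $\cX_0\times E$ to $\cX_0$.
\end{lemma}

\pf The range of $I-\cS M$ is closed and has finite codimension. Let $\mu\in\cX_0^*$ vanish on this range and on $\cS g$ for all $g\in C_c^\infty((0,T)\times(\omega\cap\cO))$. It suffices to show that $\mu=0$.

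Define $p\in L^2(Q)$ by $\int_Qp\cdot F=\mu(\cS F)$. Then $p=0$ in $(0,T)\times\omega$, and
\begin{equation}\label{mu}
\mu(z)=\mu(\cS Mz)=\int_Qz\cdot(\bar\kappa p+\bar q\times p),\qquad z\in\cX_0 .
\end{equation}
Set $\theta=G(\bar\kappa p+\bar q\times p)$. This field belongs to $L^2(Q)$, since $G$ maps $L^1$ to $L^2$. For a field $f$, write
\[
\tilde f(t)=(U(t)^{-1})^*f(t)=e^{-\bar\kappa t}(\nabla\bar\eta_t)^{-1}f(t)\circ\bar\eta_t,\qquad U=U_{\bar y,\bar\kappa}.
\]
Taking $z=\cS F$ in \eqref{mu}, we get
\[
\int_0^T(\tilde p,UF)\,dt=\int_0^T\Big(\tilde\theta(t),\int_0^tUF\,ds-\beta(t)\,\bP\int_0^TUF\,ds\Big)dt
\]
for all $F\in L^2(Q)$. Hence $\tilde p(t)-\int_t^T\tilde\theta\,d\sigma$ does not depend on $t$, that is,
\begin{equation}\label{adj}
\tilde p(t)-\tilde p(s)=\int_t^s\tilde\theta\,d\sigma .
\end{equation}
We multiply by $b(s,\cdot)$ and integrate in $s$. Since $b\tilde p=0$ and $\beta(T,\cdot)=1$,
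\[
\tilde p(t)=\int_0^Tb(s)\int_t^s\tilde\theta(\sigma)\,d\sigma\,ds .
\]
This formula has the form $p=\mathcal{T}\theta$, where the linear operator $\mathcal{T}$ is bounded on $L^2(Q)$ and from $L^2(0,T;C(\bO))$ to $C(\overline Q)$.

Let us show that $p$ is continuous. Split $\bar q=q_1+q_2$, with $q_1$ bounded and $q_2$ small in $C([0,T];L^2)$. The operator $G$ is bounded from $L^1$ to $L^2$ and from $L^2$ to $C(\bO)$. Therefore $f\mapsto\mathcal{T}G(q_2\times f)$ is a strict contraction both on $L^2(Q)$ and on $C(\overline Q)$. Moreover,
\[
p-\mathcal{T}G(q_2\times p)=\mathcal{T}G(\bar\kappa p+q_1\times p)\in C(\overline Q).
\]
The Neumann series gives $p\in C(\overline Q)$, and then $\theta\in C([0,T];H^2)$.

Now \eqref{adj} holds pointwise. As $p=0$ in $[0,T]\times\omega$, it shows that $\theta=0$ there, and that \eqref{ode} holds with $\omega_0=\omega\cap\cO$. Also \eqref{ell} holds, with $F=\bar\kappa p+\bar q\times p$ and $c=\bar\kappa+|\bar q|$. By \eqref{GCC}, every point of $Q$ has the form $(t,\bar\eta_{t,s}(x_0))$ with $x_0\in\omega_0$. Theorem \ref{UC} gives $p=0$, and so $\mu=0$ by \eqref{mu}. \epf

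The operator $M$ loses a derivative, because $\bar q$ is only in $L^2$. For this reason we replace the exact right inverse by an approximate one which differs from the identity by a smoothing operator.

\begin{lemma}\label{inverse}
There are bounded linear operators $Z:\cX_0\to E$ and $N:\cX_0\to C([0,T];W^3)$, with $N$ compact, such that
\begin{equation}\label{quarter}
\big\|\cS\big(M(e+Ne)+Ze\big)-Ne\big\|_{\cX_0}\leq\tfrac14\|e\|_{\cX_0},\qquad e\in\cX_0 .
\end{equation}
\end{lemma}

\pf The map of Lemma \ref{onto} is Fredholm and onto. It therefore has a bounded right inverse, which we write as $e\mapsto(e+N_0e,Ze)$. Then $N_0=\cS(M(I+N_0)+Z)$. In particular, $N_0$ is compact on $\cX_0$ and bounded into $C([0,T];W^2)$.

Let $\Pi_k$ be the orthogonal projector of $H$ onto the first $k$ eigenfunctions of $G$. These are smooth and lie in $W^3$. For $w\in W^2$ we have $(I-\Pi_k)w=G(I-\Pi_k)\bP\upsilon(w)$. By the compactness in \eqref{G}, $I-\Pi_k\to0$ in norm as an operator from $W^2$ to $C(\bO)$.

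Put $N=\Pi_kN_0$. The field on the left of \eqref{quarter} equals $(I-\cS M)(N_0-N)e$, so \eqref{quarter} holds for large $k$. \epf

\subsection{Sufficiency of the geometric condition}

We prove the second part of Theorem \ref{main}. Put $r_0=\upsilon(y_0-\bar y(0))$ and $r_1=\upsilon(y_1-\bar y(T))$; both belong to $H^1$.

\emph{Step 1. A map with no loss of derivatives.} For $z\in\cX_1$ and $g\in E$, set $w=\bar y+z$, $U=U_{w,\kappa}$, and
\begin{align*}
F&=\kappa z-\bar q\times z+(\nu-\bar\nu)\Delta\bar y+g,\\
\xi&=\bP\Big[U(T)r_1-r_0-\int_0^TUF\,ds\Big],\\
r(t)&=U(t)^{-1}\Big[r_0+\int_0^tUF\,ds+\beta(t)\xi\Big],\qquad \Phi(z,g)=Gr .
\end{align*}
Then $r(0)=r_0$ and $r(T)\equiv r_1$. For $(z,g)$ in a bounded subset of $\cX_1\times E$ and $\delta\leq1$,
\begin{equation}\label{low}
\|\Phi(z,g)-\cS_{w,\kappa}(Mz+g)\|_{\cX_0}\leq C\delta .
\end{equation}

The source $F$ is only in $L^2$, but its integral along the flow is more regular. Indeed, the equation of $\bar y$ shows that $\bar\upsilon=\upsilon(\bar y)$ satisfies
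\[
\partial_t\bar\upsilon+\cL_w\bar\upsilon+\kappa\bar\upsilon\equiv\bar u+\kappa\bar y+\bar q\times z-(\nu-\bar\nu)\Delta\bar y=\kappa w+\bar u+g-F .
\]
By Lemma \ref{transport},
\begin{equation}\label{gain}
\int_0^tUF\,ds\equiv\bar\upsilon(0)-U(t)\bar\upsilon(t)+\int_0^tU(\kappa w+\bar u+g)\,ds .
\end{equation}
We control the integral on the left directly in $L^2$, and its curl through \eqref{gain} and Lemma \ref{transport}(i). Recall that $\bP:\cM\to H^1$ is bounded. It follows that the map
\begin{equation}\label{cont}
(z,g,\nu,r_0,r_1)\longmapsto(\xi,r,\Phi)\in H^1\times C([0,T];\cM)\times C([0,T];W^3)
\end{equation}
is continuous on $\cX_1\times E\times[0,\infty)\times H^1\times H^1$ and bounded on bounded sets. It vanishes at $(0,0,\bar\nu,0,0)$.

Next, $r$ solves $\partial_tr+\cL_wr+\kappa r=F+U^{-1}(b\xi)$. We test this equation with divergence-free fields in $C_c^\infty(\cO)$, which are dense in $H$, and find
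\[
\partial_t\bP r=\bP\big(F+U^{-1}(b\xi)-\kappa r-\curl r\times w\big).
\]
So $\partial_t\Phi$ is bounded in $L^\infty(0,T;H^2)$ on bounded sets. By the Arzel\`a-Ascoli theorem, $\Phi$ maps bounded sets to relatively compact subsets of $\cX_1$.

\emph{Step 2. The fixed point.} For $e\in\cX_1$, put
\[
z=e+Ne,\qquad g=Ze,\qquad \Psi(e)=\Phi(z,g)-Ne .
\]
The map $\Psi$ is continuous and compact on $\cX_1$. By Lemma \ref{compact} and the continuity of the flow, we can fix $\sigma\in(0,1]$ and a compact set $K\subset\omega$ with the following properties. The elements of $E$ are supported in $[0,T]\times K$. If $\|e\|_{\cX_1}\leq\sigma$ and $\delta\leq\sigma$, then the flow of $w=\bar y+z$ satisfies $\eta_t(a)\in K$ on $\supp b$, and
\[
\|(\cS_{w,\kappa}-\cS)(Mz+g)\|_{\cX_0}\leq\tfrac14\|e\|_{\cX_0}.
\]
For such $e$ and $\delta$, \eqref{quarter}, \eqref{low} and \eqref{cont} give
\begin{equation}\label{two}
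\|\Psi(e)\|_{\cX_0}\leq\tfrac12\|e\|_{\cX_0}+C_1\delta,\qquad \sup_t\|\Psi(e)\|_{H^3}\leq C_2,
\end{equation}
with constants independent of $e$ and of the data. Consider the closed bounded convex set
\[
\mathcal{K}=\{e\in\cX_1:\ \|e\|_{\cX_0}\leq2C_1\delta,\ \|e\|_{\cX_1}\leq\sigma\}.
\]
For every $\varepsilon>0$ we have $\|f\|_{C^1}\leq\varepsilon\|f\|_{H^3}+C_\varepsilon\|f\|_\infty$. Thus \eqref{two} implies that $\sup_{\mathcal{K}}\|\Psi(e)\|_{\cX_1}\to0$ as $\delta\to0$. For small $\delta$, $\Psi$ therefore maps $\mathcal{K}$ into itself, and Schauder's theorem provides a fixed point $e$. This fixed point tends to zero in $\cX_1$ as $\delta\to0$.

\emph{Step 3. The control.} At the fixed point, $z=\Phi(z,g)=Gr$. Hence $y=\bar y+z$ belongs to $C([0,T];W^3)$, joins $y_0$ to $y_1$, and satisfies $\upsilon(y)\equiv\bar\upsilon+r$. Define
\[
h=g+U^{-1}(b\xi).
\]
This force is supported in $[0,T]\times K$, and it belongs to $C([0,T];H^1)$ by Lemma \ref{transport}(ii). The definition of $r$ and \eqref{gain} give
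\[
U(t)\upsilon(y(t))\equiv\upsilon(y_0)+\int_0^tU(\kappa y+\bar u+h)\,ds .
\]
By Lemma \ref{kelvin}, $y$ is the solution with force $\bar u+h$.

As $\delta\to0$, we have $(z,g)\to0$ in $\cX_1\times E$. The continuity of \eqref{cont} then shows that $z\to0$ in $C([0,T];W^3)$ and $\xi\to0$ in $H^1$. Therefore $h\to0$ in $C([0,T];H^1)$. \epf

\subsection{Necessity of the geometric condition}

Suppose that some particle of $\bar y$ never meets $\omega$, and that the system is locally exactly controllable with a compact set $K\subset\omega$. There are a ball $B\subset\cO$ and $\varepsilon>0$ such that the particles starting in $B$ avoid $K$, for every solution with $\sup_t\|y-\bar y\|_{H^3}\leq\varepsilon$.

Choose divergence-free fields $z_k\in C_c^\infty(B)$ which are orthogonal in $H^3$ and have the same small nonzero norm. Let $y_k$ be controlled solutions, for this $\varepsilon$, joining $\bar y(0)+z_k$ to $\bar y(T)$. After extraction, $y_k$ converges in $\cX_1$. With $U_k=U_{y_k,\bar\kappa}$, the curl of \eqref{K} reads
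\[
\curl\upsilon(z_k)=\curl\Big[U_k(T)\upsilon(\bar y(T))-\upsilon(\bar y(0))-\int_0^TU_k(\bar\kappa y_k+\bar u)\,dt\Big]\quad\text{in }B,
\]
since the controls do not act on these particles. The right-hand side converges strongly in $L^2$, by Lemma \ref{transport}(i). As $z_k$ is supported in $B$ and tends to zero weakly in $H^3$, we get $\upsilon(z_k)\to0$ in $\cM$. By \eqref{G}, $z_k\to0$ in $H^3$, which is a contradiction. This completes the proof of Theorem \ref{main}. \epf

\section{Optimal controls that bring the fluid to rest}

We first show that the state of rest can be reached. We then study the cost of reaching it and the uniqueness of the optimal control.

\subsection{Global exact controllability}

\begin{theorem}\label{global}
Let $d\in\{2,3\}$, $\alpha>0$, $\nu\geq0$ and $T>0$. If $\omega$ meets every component of $\Gamma$, then any $y_0,y_1\in W^3$ are joined in time $T$ by a solution which satisfies \eqref{GCC} and whose force is supported in a compact subset of $\omega$. If $\omega$ misses a component of $\Gamma$, no such force steers an element of $\cR$ to rest.
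\end{theorem}

\pf The last assertion follows from Lemma \ref{rough}, because a particle of the wall stays on its component. For the first one, let $\mathcal{V}$ be the space of the smooth fields $Gg$ with $g\in C_c^\infty(\omega\cap\cO)$.

We claim that the values of these fields at a point $x$ span $\mathbb{R}^d$ if $x\in\cO$, and the tangent space of $\Gamma$ if $x\in\Gamma$. Let $e$ be a vector of that space which is orthogonal to all the values. There is $f\in H$ such that $e\cdot Gg(x)=(f,g)$ for all $g\in L^2$. Then $f=0$ in $\omega\cap\cO$, and
\[
(f,\upsilon(w))=e\cdot w(x),\qquad w\in W^2 .
\]
Taking $w=\curl A$ with $A\in C_c^\infty(\cO\setminus\{x\})$, we obtain $\Delta\upsilon(f)=0$ in the connected set $\cO\setminus\{x\}$. So $f$ is analytic there, and $f=0$. Hence $e\cdot w(x)=0$ for all $w\in W^2$.

If $x\in\cO$, this gives $e=0$. If $x\in\Gamma$, take $w=\curl(\varrho A_1+\varrho^2A_2)$, where $\varrho$ is a smooth function with $\varrho=0$ and $\nabla\varrho=n$ on $\Gamma$. The fields $A_1,A_2$ are smooth, and vertical if $d=2$. On $\Gamma$ we have $w=n\times A_1$, and the term containing $A_2$ adds $n\times A_2$ to $Dw\,n$. So we can arrange that $w(x)=e$ and $w\in W^2$. Again $e=0$, and the claim is proved.

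Call two points equivalent if a finite composition of flows of fields of $\mathcal{V}$ maps one to the other. By the claim and the inverse function theorem, each class is open in $\cO$ or in $\Gamma$. The classes are therefore $\cO$ and the components of $\Gamma$, and each of them meets $\omega$. By compactness, finitely many compositions suffice to bring every point of $\bO$ into $\omega$.

We perform these compositions one after another, undoing each before starting the next. This gives a field $\bar y=Gm$, with $m\in C_c^\infty((0,1)\times(\omega\cap\cO))$, which satisfies \eqref{GCC} on $[0,1]$. It is a solution from rest to rest, with $\bar\nu=0$ and with the force $\partial_tm+\curl m\times\bar y$, which is supported in $\omega$.

For small $\varepsilon<T/2$, Theorem \ref{main} gives a solution $(\hat y,\hat u)$ on $[0,1]$, with viscosity $\varepsilon\nu$, which joins $\varepsilon y_0$ to $0$ and still satisfies \eqref{GCC}. The pair
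\[
y(t)=\varepsilon^{-1}\hat y(t/\varepsilon),\qquad u(t)=\varepsilon^{-2}\hat u(t/\varepsilon)
\]
solves \eqref{state} with viscosity $\nu$ and joins $y_0$ to $0$ in time $\varepsilon$. We leave the fluid at rest until time $T-\varepsilon$, and then join $0$ to $y_1$ in the same way. \epf

\subsection{The optimal cost for small initial data}

From now on we adopt the setting of \cite{ACC}: $d=2$, $\cO$ is simply connected and $\nu>0$. Then every $y_0\in W^3$ and $u\in L^2(0,T;H^1)$ generate a solution on $[0,T]$, and bounded data give solutions bounded in $L^\infty(0,T;W^3)$; see \cite{BR} and \cite[Lemma 2.2]{ACC}. We assume that
\[
\omega\cap\Gamma\neq\emptyset,\qquad \overline\omega\neq\bO .
\]
Given $L>0$, $\lambda\geq0$ and $y_d\in L^2(Q)$, set
\begin{gather*}
\Uad=\{u\in L^2(0,T;H^1):\ u=0\text{ outside }[0,T]\times\overline\omega,\ \|u\|_{L^2(0,T;H^1)}\leq L\},\\
J(u,y)=\frac12\int_Q|y-y_d|^2+\frac\lambda2\int_Q|u|^2 .
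\end{gather*}
We consider the problem
\[
(\mathcal{P}_0)\qquad \text{minimize }\{J(u,y):\ u\in\Uad,\ y\text{ solves \eqref{state}},\ y(0)=y_0,\ y(T)=0\}
\]
and denote its value by $V(y_0)$. Without the terminal condition, this is the problem for which uniqueness is obtained in \cite{ACC} when $\lambda$ is large.

We compare $(\mathcal{P}_0)$ with two flushing problems. Let $\cF_-$ be the set of solutions $(u,y)$ with $u\in\Uad$ and $y(0)=y(T)=0$ in which every particle meets $\overline\omega$. Let $\cF_+\subset\cF_-$ consist of those in which every particle meets $\omega$ and $\|u\|_{L^2(0,T;H^1)}<L$. Put
\[
V_\pm=\inf_{\cF_\pm}J .
\]
By Theorem \ref{global}, there is $L_0=L_0(\cO,\omega,\alpha,\nu,T)$ such that $\cF_+\neq\emptyset$ for $L>L_0$.

\begin{theorem}\label{cost}
Let $L>L_0$. There is $\delta_0>0$, independent of $\lambda$ and $y_d$, such that $(\mathcal{P}_0)$ has a solution whenever $\|y_0\|_{H^3}<\delta_0$. Moreover, the following statements hold.

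\emph{(i)} With limits taken in $W^3$,
\[
V_-\leq\liminf_{\cR\ni y_0\to0}V(y_0)\leq\limsup_{y_0\to0}V(y_0)\leq V_+ .
\]
If $y_d=0$, then $V_->0=V(0)$.

\emph{(ii)} Let $(u_k,y_k)$ be optimal for initial data in $\cR$ tending to zero. Then a subsequence of $u_k$ converges weakly in $L^2(0,T;H^1)$ to the force of an element of $\cF_-$, and this force is not zero. If $V_-=V_+$, that element minimizes $J$ on $\cF_-$.

\emph{(iii)} Let $(\omega_\rho,L_\rho)$ satisfy the assumptions above for all $\rho$ in an interval, with $\overline{\omega_\rho}\subset\omega_{\rho'}$ and $L_\rho<L_{\rho'}$ for $\rho<\rho'$. Then, for given $\lambda$ and $y_d$, we have $V_-=V_+$ for all but countably many $\rho$.
\end{theorem}

\pf We start with a compactness property. Let $(u_k,y_k)$ be solutions with $u_k\in\Uad$ and with $y_k(0)$ convergent in $W^3$. After extraction, $u_k\rightharpoonup u\in\Uad$ and $y_k\to y$ in $\cX_1$. By Lemma \ref{transport}(i), we can pass to the weak limit in \eqref{K}. So $(u,y)$ is a solution, and $J(u,y)\leq\liminf J(u_k,y_k)$. The terminal condition passes to the limit, and so does the property that every particle meets $\overline\omega$. In particular $V_-$ is attained, and $(\mathcal{P}_0)$ has a solution as soon as it has an admissible pair.

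Let $(\bar u,\bar y)\in\cF_+$. By Theorem \ref{main}, every small $y_0$ is steered to rest by a force $\bar u+h$, where $h\to0$ and $y\to\bar y$ as $y_0\to0$. For small $y_0$ this force belongs to $\Uad$. This provides $\delta_0$ and shows that $\limsup V(y_0)\leq J(\bar u,\bar y)$, which is the upper bound in (i).

Let $(u_k,y_k)$ be as in (ii). By Lemma \ref{rough}, every particle of $y_k$ meets $\overline\omega$. Each limit $(u,y)$ therefore lies in $\cF_-$, and along the corresponding subsequence
\[
V_-\leq J(u,y)\leq\liminf J(u_k,y_k)\leq V_+ .
\]
Since $\overline\omega\neq\bO$, every element of $\cF_-$ has $y\neq0$, and hence $u\neq0$. This proves (i) and (ii).

In (iii), we have $\cF_-(\rho)\subset\cF_+(\rho')\subset\cF_-(\rho')$ for $\rho<\rho'$. Thus $V_-(\rho')\leq V_+(\rho')\leq V_-(\rho)$. The two values agree at each interior point of continuity of the monotone function $V_-$. \epf

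\subsection{Non-uniqueness of the optimal control}

An orthogonal map $A$ acts on vector fields by $y\mapsto Ay(A^{-1}\cdot)$. We consider a group $\mathfrak{G}$ of such maps in one of the following situations.
\begin{itemize}
\item[(a)] $\mathfrak{G}$ is generated by a reflection which preserves $\cO$ and $\omega$, and its axis contains a point $x_*\in\Gamma\setminus\overline\omega$.
\item[(b)] $\mathfrak{G}$ is the group of rotations, $\cO$ is the unit disk, and $\omega=\{\rho<|x|\leq1\}$ with $0<\rho<1$.
\end{itemize}
Let $W^3_{\mathfrak{G}}$ be the space of invariant elements of $W^3$.

\begin{theorem}\label{nonunique}
Assume \emph{(a)} or \emph{(b)}, and let $L>L_0$. There is an open dense subset of $\{y_0\in W^3_{\mathfrak{G}}:\ \|y_0\|_{H^3}<\delta_0\}$ on which the following holds, for every $\lambda\geq0$ and every invariant target $y_d$, including $y_d=0$. In case \emph{(a)}, the problem $(\mathcal{P}_0)$ has at least two optimal controls, with different states. In case \emph{(b)}, it has a continuum of optimal controls, none of which is isolated in $L^2(Q)$.
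\end{theorem}

\pf An invariant flow leaves some particle outside $\overline\omega$. In case (a), the axis is normal to $\Gamma$ at $x_*$. The velocity at $x_*$ is both parallel to the axis and tangent to $\Gamma$, so $x_*$ does not move. In case (b), an invariant divergence-free field has no radial component, so the particles with $|x|<\rho$ stay on their circles.

Let $\mathcal{I}$ be the set of those $y_0\in W^3_{\mathfrak{G}}$ which some $u\in\Uad$ steers to rest along an invariant solution. It is closed, by the compactness property in the previous proof. By Lemma \ref{rough}, it does not meet $\cR$.

The set $\cR\cap W^3_{\mathfrak{G}}$ is dense in $W^3_{\mathfrak{G}}$, by the Baire argument of Lemma \ref{rough} with invariant perturbations. In case (a), we take $x_0$ off the axis and add to $w_\varepsilon$ its reflection. In case (b), we use $\varepsilon^{11/4}\phi((|x|-|x_0|)/\varepsilon)\,x^\perp$, with $x_0\neq0$ and $0\neq\phi\in C_c^\infty(\mathbb{R})$. This field has $H^3$ norm of order $\varepsilon^{1/4}$, while its $\curl\upsilon$ has size $\varepsilon^{-1/4}$. Hence $W^3_{\mathfrak{G}}\setminus\mathcal{I}$ is open and dense.

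Let $y_0\in W^3_{\mathfrak{G}}\setminus\mathcal{I}$ satisfy $\|y_0\|_{H^3}<\delta_0$. By Theorem \ref{cost} there is an optimal pair $(u,y)$, and $y$ is not invariant. The equations, the set $\Uad$ and the functional $J$ are invariant under $\mathfrak{G}$. Hence all the images of $(u,y)$ are optimal, which settles case (a). In case (b), the stabilizer of any optimal state is a proper closed subgroup of the circle, and so is finite. Small rotations therefore produce distinct optimal controls, which converge to $u$ in $L^2(Q)$. \epf

Smooth fields are dense in $W^3_{\mathfrak{G}}$, so Theorem \ref{nonunique} applies to some smooth and arbitrarily small initial velocities. In case (b), no optimal control satisfies a quadratic growth condition. Thus, once the fluid has to stop, neither small data nor a large cost coefficient guarantees uniqueness. We do not know whether $V_-=V_+$ for every control region, or whether the optimal control is unique for generic configurations without symmetry.

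\begin{thebibliography}{99}

\bibitem{ADN} S. Agmon, A. Douglis, L. Nirenberg, \emph{Estimates near the boundary for solutions of elliptic partial differential equations satisfying general boundary conditions II}, Comm. Pure Appl. Math. 17 (1964), 35--92.

\bibitem{ACC} A. Almeida, N. V. Chemetov, F. Cipriano, \emph{On the uniqueness of the optimal control for two-dimensional second grade fluids}, arXiv:2409.00537.

\bibitem{AC} N. Arada, F. Cipriano, \emph{Optimal control of non-stationary second grade fluids with Navier-slip boundary conditions}, arXiv:1511.01134.

\bibitem{BLR} C. Bardos, G. Lebeau, J. Rauch, \emph{Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary}, SIAM J. Control Optim. 30 (1992), 1024--1065.

\bibitem{BV} H. Beir\~ao da Veiga, \emph{Regularity for Stokes and generalized Stokes systems under nonhomogeneous slip-type boundary conditions}, Adv. Differential Equations 9 (2004), 1079--1114.

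\bibitem{BB} J.-P. Bourguignon, H. Brezis, \emph{Remarks on the Euler equation}, J. Funct. Anal. 15 (1974), 341--363.

\bibitem{Bu} N. Burq, \emph{D\'ecroissance de l'\'energie locale de l'\'equation des ondes pour le probl\`eme ext\'erieur et absence de r\'esonance au voisinage du r\'eel}, Acta Math. 180 (1998), 1--29.

\bibitem{BR} A. V. Busuioc, T. S. Ratiu, \emph{The second grade fluid and averaged Euler equations with Navier-slip boundary conditions}, Nonlinearity 16 (2003), 1119--1149.

\bibitem{CRZ} F. W. Chaves-Silva, L. Rosier, E. Zuazua, \emph{Null controllability of a system of viscoelasticity with a moving control}, J. Math. Pures Appl. 101 (2014), 198--222.

\bibitem{CS} F. W. Chaves-Silva, D. A. Souza, \emph{On the controllability of some equations of Sobolev-Galpern type}, arXiv:1807.04695.

\bibitem{CH} C. Christof, D. Hafemeyer, \emph{On the nonuniqueness and instability of solutions of tracking-type optimal control problems}, arXiv:2007.08250.

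\bibitem{CO} D. Cioranescu, E. H. Ouazar, \emph{Existence and uniqueness for fluids of second grade}, in Nonlinear Partial Differential Equations and Their Applications, Coll\`ege de France Seminar VI, Pitman, 1984, 178--197.

\bibitem{Co} J.-M. Coron, \emph{On the controllability of 2-D incompressible perfect fluids}, J. Math. Pures Appl. 75 (1996), 155--188.

\bibitem{CMS} J.-M. Coron, F. Marbach, F. Sueur, \emph{Small-time global exact controllability of the Navier-Stokes equation with Navier slip-with-friction boundary conditions}, J. Eur. Math. Soc. 22 (2020), 1625--1673.

\bibitem{DF} J. E. Dunn, R. L. Fosdick, \emph{Thermodynamics, stability, and boundedness of fluids of complexity 2 and fluids of second grade}, Arch. Rational Mech. Anal. 56 (1974), 191--252.

\bibitem{FL} C. Fabre, G. Lebeau, \emph{Prolongement unique des solutions de l'\'equation de Stokes}, Comm. Partial Differential Equations 21 (1996), 573--596.

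\bibitem{FGIP} E. Fern\'andez-Cara, S. Guerrero, O. Yu. Imanuvilov, J.-P. Puel, \emph{Local exact controllability of the Navier-Stokes system}, J. Math. Pures Appl. 83 (2004), 1501--1542.

\bibitem{Gl} O. Glass, \emph{Exact boundary controllability of 3-D Euler equation}, ESAIM Control Optim. Calc. Var. 5 (2000), 1--44.

\bibitem{IP} O. Yu. Imanuvilov, J.-P. Puel, \emph{Global Carleman estimates for weak solutions of elliptic nonhomogeneous Dirichlet problems}, Int. Math. Res. Not. 2003, no. 16, 883--913.

\bibitem{Ki} K. Kinra, \emph{Boundary control for optimal mixing by two-dimensional second-grade fluids}, arXiv:2609.09946.

\bibitem{LLWZ} J. Liao, Q. L\"u, Y. Wang, P. Zhang, \emph{Small time global controllability of Navier-Stokes equations}, arXiv:2612.24492.

\bibitem{NR} V.-S. Ngo, G. Raugel, \emph{Approximate controllability of second grade fluids}, arXiv:1910.03092.

\bibitem{TC} Y. Tahraoui, F. Cipriano, \emph{Optimal control of two dimensional third grade fluids}, arXiv:2206.15334.

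\bibitem{Te} R. Temam, \emph{Navier-Stokes Equations: Theory and Numerical Analysis}, AMS Chelsea, Providence, 2001.

\bibitem{WZZ} G. Wang, Y. Zhang, E. Zuazua, \emph{Observability for heat equations with time-dependent analytic memory}, Arch. Ration. Mech. Anal. 248 (2024).

\end{thebibliography}

\end{document}
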